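\documentclass[aps,prx,reprint,nofootinbib,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathpazo,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\parTitle}[1]{\medskip\noindent\textit{#1 ---}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\ntr}{n_{\mathrm{tr}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\VOT}{V_{\mathrm{OT}}}
\newcommand{\Vex}{V_{\mathrm{ex}}}
\newcommand{\MSE}{\operatorname{MSE}_{\mathrm{OT}}^{(\infty)}}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bp}{\bm p}
\newcommand{\be}{\bm e}
\newcommand{\hw}{\widehat{\bm w}}
\newcommand{\hM}{\widehat M}
\newcommand{\hS}{\widehat S}
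\newcommand{\hC}{\widehat C}
\newcommand{\hV}{\widehat V}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\te}[1]{\lvert #1\rvert_{\mathrm{te}}}

\begin{document}

\title{How to prove the single-shot training law in three steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Online Training is a method, recently proposed by Romancino \emph{et al.}, for fitting the linear readout of a fixed quantum device to measurement data. Its central property is that, with $\ntr$ training states and $N$ shots per state, the mean squared error is $\VOT/(N\ntr)$ to leading order, even for $N=1$. The original derivation expands the readout at fixed training states, averages the leading term, and then exchanges an empirical frame for its mean. Here, we replace this sequence of approximations with one inequality that holds for every dataset. Averaging it requires only the second and fourth moments of a sum over the individual shots. The resulting proof is short and complete, treats fixed and random training sets together, and bounds the remainder uniformly in $N$. We also show that the assumption of a well-conditioned measurement estimate, which we share with the original work, is necessary: without it the mean error can be infinite, already for a qubit.
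\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Many protocols of quantum machine learning~\cite{cerezo} leave the quantum dynamics untouched and train only a linear function of the measured outputs. Quantum reservoir computers~\cite{fujii,mujal} and quantum extreme learning machines~\cite{innocenti} work in this way, and are examples of quantum linear regression (QLR). Their features have to be estimated from finitely many shots, and this limits what they can learn~\cite{hu,lomonaco,triple}. In particular, least-squares training with $N$ shots per state has an error floor of order $1/N^2$, however large the number $\ntr$ of training states~\cite{lomonaco}.

Romancino \emph{et al.}~\cite{source} removed this floor with \emph{Online Training} (OT), which is also presented in the thesis~\cite{thesis}. The method estimates the measurement by detector tomography~\cite{lundeen} and then inverts the estimate. The same order of inversions had been studied for state tomography by Motka \emph{et al.}~\cite{motka}. The main result of Ref.~\cite{source}, its Eq.~(13), is that in the well-conditioned regime the mean squared error (MSE) obeys
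\begin{equation}
    \MSE\simeq\frac{\VOT}{N\ntr},
    \label{eq:law}
\end{equation}
with a coefficient independent of $N$ and $\ntr$. It is obtained there from a perturbative expansion whose remainder is not estimated in the mean.

Here, we give a simpler proof of Eq.~\eqref{eq:law} which also controls the remainder. We write the error as a product of three factors. The middle one is a plain average over the individual shots. The outer two contain the matrix inversions, and we replace both by their ideal values at once, before taking any expectation. What is left is the variance of a sum of uncorrelated terms.

The tools are classical. The identity from which we start opens the proof of Proposition~A1 of Ref.~\cite{source}. Replacing sample matrices by their limits is the usual route to the asymptotic distribution of instrumental-variable estimators~\cite{white,wooldridge}, a class that contains OT~\cite{source}; Ref.~\cite{ailer} treats the case of fewer instruments than regressors, which corresponds to an overcomplete measurement. A limit in distribution does not determine a mean error, and for that we use boundedness and a higher moment, as in Cram\'er's delta method for moments~\cite{cramer,oehlert}. Our contribution is to arrange these ideas so that one estimate covers all the regimes of Eq.~\eqref{eq:law}. No result of these works is used in the proof.

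Section~\ref{sec:qlr} fixes the setting. Section~\ref{sec:law} states the theorem, compares its proof with the original derivation, and evaluates the coefficient. Section~\ref{sec:conclusions} contains our conclusions. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:forms} deduces the other forms of the law given in Ref.~\cite{source}, and Appendix~\ref{app:divergence} shows why ill-conditioned data must be excluded.

\section{Quantum linear regression}
\label{sec:qlr}

We first describe the readout and its error (Sec.~\ref{sec:readout}), and then the training method (Sec.~\ref{sec:ot}).

\subsection{Linear readout of a fixed measurement}
\label{sec:readout}

\parTitle{Notation}
A Hermitian operator $X$ on a $d$-dimensional space has coordinates $\bv_X\in\RR^{d^2}$ in a fixed orthonormal basis, so that $\langle X,Y\rangle\equiv\Tr(XY)=\bv_X^T\bv_Y$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\succeq$ for the positive semidefinite order, and $\be_a$ for the standard basis vectors. Every state $\rho$ has $\norm{\bv_\rho}\leq1$.

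The device is described by a POVM $\{\mu_a\}_{a=1}^{\nout}$. If $M$ is the matrix with columns $\bv_{\mu_a}$, the outcome probabilities on $\rho$ are $\bp(\rho)=M^T\bv_\rho$. The POVM is informationally complete (IC) when $MM^T$ is invertible, and we assume this throughout.

\parTitle{Error of a readout}
The task is to predict $y(\sigma)=\langle\Ob,\sigma\rangle$ for a target observable $\Ob$. The test state $\sigma$ is drawn from an arbitrary ensemble, independently of the training data. Weights $\bu\in\RR^{\nout}$, applied to exact test probabilities, predict $\bu^T\bp(\sigma)$. Their squared error averaged over $\sigma$ is $\te{M\bu-\bv_\Ob}^2$, where the test seminorm is defined by
\begin{equation}
    \te{\bm x}^2\equiv\E_\sigma\big[(\bm x^T\bv_\sigma)^2\big]\leq\norm{\bm x}^2 .
    \label{eq:seminorm}
\end{equation}

\parTitle{Ideal readout}
The ideal weights $\bw\equiv M^+\bv_\Ob$, where $+$ denotes the pseudo-inverse, satisfy $M\bw=\bv_\Ob$. If one shot on $\rho$ gives the outcome $b$, the number $w_b$ therefore has mean $y(\rho)$, and its variance is
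\begin{equation}
    \Vex(\rho)\equiv\sum_a p_a(\rho)\,w_a^2-y(\rho)^2\leq\norm{\bw}^2 .
    \label{eq:Vex}
\end{equation}

\subsection{Online Training and its mean error}
\label{sec:ot}

\parTitle{The estimator}
Each of the known training states $\rho_1,\dots,\rho_{\ntr}$ is measured $N$ times, and the shots are independent given the states. With $\widehat{\bp}_i$ the outcome frequencies of $\rho_i$, OT accumulates
\begin{equation}
    \hS=\frac1{\ntr}\sum_i\bv_{\rho_i}\bv_{\rho_i}^T,
    \qquad
    \hC=\frac1{\ntr}\sum_i\bv_{\rho_i}\widehat{\bp}_i^{\,T},
    \label{eq:accumulators}
\end{equation}
and returns
\begin{equation}
    \hM=\hS^+\hC,
    \qquad
    \hw=\hM^+\bv_\Ob .
    \label{eq:ot}
\end{equation}
This is Algorithm~1 of Ref.~\cite{source}, with both sums divided by $\ntr$. The error of the trained readout is the random variable $L\equiv\te{M\hw-\bv_\Ob}^2$.

\parTitle{The well-conditioned regime}
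Ref.~\cite{source} assumes that the estimated POVM frame $\hM\hM^T$ is well conditioned. It also uses that the dual training states $\widetilde\rho_i$, with coordinates $\hS^{-1}\bv_{\rho_i}/\ntr$, are of order $1/\ntr$, which means that $\hS$ is well conditioned. To make this precise, let $S\equiv\E[\hS]$, fix any $\theta\in(0,1)$, and define the event
\begin{equation}
    G\equiv\big\{\hS\succeq\theta S,\ \ \hM\hM^T\succeq\theta MM^T\big\}.
    \label{eq:G}
\end{equation}
The mean error in this regime is
\begin{equation}
    \MSE\equiv\E[L\,\one_G],
    \label{eq:mse}
\end{equation}
averaged over both the training states and the outcomes. Some restriction is unavoidable, since $\E[L]$ can be infinite (Appendix~\ref{app:divergence}). Appendix~\ref{app:forms} treats the case in which $\hS$ is only required to be invertible.

\section{The error law}
\label{sec:law}

In this section we state the law and explain its proof (Sec.~\ref{sec:nutshell}). We then recover the explicit coefficient for Haar-random states (Sec.~\ref{sec:dimension}).

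\subsection{The proof in a nutshell}
\label{sec:nutshell}

\parTitle{Statement}
We allow the training states to have any joint distribution, including a deterministic one. Let $\rho$ be one of them, picked uniformly at random, so that $S=\E[\bv_\rho\bv_\rho^T]$.

\begin{theorem}[Error law of OT]
\label{thm:main}
Let the POVM be IC, and let $S\succeq\lambda I$ with $\lambda>0$. Define
\begin{align}
    \VOT&\equiv\E\Big[\Vex(\rho)\,\te{S^{-1}\bv_\rho}^2\Big],
    \label{eq:VOT}\\
    \varepsilon^2&\equiv\frac1{N\ntr}+\E\norm{\hS-S}^2 .
    \label{eq:eps}
\end{align}
There is a constant $K$, depending only on $M$, $\Ob$, $\lambda$ and $\theta$, such that for all $N,\ntr\geq1$
\begin{equation}
    \left|\MSE-\frac{\VOT}{N\ntr}\right|\leq\frac{K\varepsilon}{N\ntr},
    \label{eq:main}
\end{equation}
and $\Prob(G)\geq1-K\varepsilon^2$.
\end{theorem}

By the last bound, the conditional mean $\E[L\mid G]$ has the same leading term.

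\parTitle{Random training states}
Suppose that the states are independent samples from an ensemble that spans the operator space. Then $S$ is invertible, and neither $S$ nor $\VOT$ depends on $N$ or $\ntr$. Since $\hS$ is an average of $\ntr$ independent matrices of norm at most one, $\E\norm{\hS-S}^2\leq1/\ntr$. Hence
\begin{equation}
    \MSE=\frac{\VOT+O(\ntr^{-1/2})}{N\ntr}
    \label{eq:iid}
\end{equation}
uniformly in $N\geq1$. This is Eq.~\eqref{eq:law}, with the large-$\ntr$ coefficient identified in Appendix~A\,3 of Ref.~\cite{source}.

\parTitle{Fixed training states}
For a fixed spanning set we have $S=\hS$, so the first condition in Eq.~\eqref{eq:G} is automatic and $\varepsilon^2=1/(N\ntr)$. The theorem gives
\begin{equation}
\begin{split}
    \MSE={}&\frac1N\sum_i\Vex(\rho_i)\,\E_\sigma\big[\langle\widetilde\rho_i,\sigma\rangle^2\big]\\
    &+O\big((N\ntr)^{-3/2}\big),
\end{split}
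    \label{eq:fixed}
\end{equation}
uniformly over the sets with $\hS\succeq\lambda I$. For a single test state, this is the conditional formula (A11) of Ref.~\cite{source}.

\parTitle{The three steps}
The proof in Appendix~\ref{app:proof} is built on the matrix $Z=\hC-\hS M$, which is an average of $N\ntr$ centered terms, one for each shot.
\begin{enumerate}
    \item[(1)] \emph{Factor.} On $G$, the error vector $M\hw-\bv_\Ob$ is exactly $-\hS^{-1}Z\hw$.
    \item[(2)] \emph{Freeze.} Replace $\hS^{-1}$ by $S^{-1}$, $\hw$ by $\bw$, and $\one_G$ by $1$. For every dataset, this changes $L\one_G$ by at most $K\eta\norm{Z}^2$, where $\eta$ is the distance from $(\hS,Z)$ to $(S,0)$.
    \item[(3)] \emph{Average.} The frozen error has mean exactly $\VOT/(N\ntr)$, and the Cauchy--Schwarz inequality bounds the mean of $\eta\norm Z^2$.
\end{enumerate}

\parTitle{Comparison with the original derivation}
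Both arguments are forms of the delta method, and step (1) is common to them. The saving comes afterwards. Ref.~\cite{source} freezes only $\hw$, so the random matrix $\hS^{-1}$ remains in its leading term. It then propagates the multinomial covariance through the dual states twice, once to bound the tomography error and once to obtain a conditional variance. An average by exchangeability follows, and gives a coefficient that still depends on $\ntr$. The limit of this coefficient is found by comparison with a second estimator, state-prior OT, assuming that the empirical frame may be replaced by its mean inside the expectation.

In step (2) no random inverse is left in the leading term. The conditional error formula, the exchangeability average, the second estimator and the final exchange of frames are then unnecessary. Counting single shots also removes the multinomial covariance matrices, and makes $N\ntr$ appear simply as the number of terms in a sum. We add one ingredient, a count of the terms in a fourth moment. It supplies the estimate of the mean remainder, which the original expansion does not contain.

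\subsection{Dependence on the input dimension}
\label{sec:dimension}

\parTitle{Haar-random states}
Let the training and test states be Haar-random pure states. Then $\te{\bm x}^2=\bm x^TS\bm x$, and the second factor in Eq.~\eqref{eq:VOT} is $\bv_\rho^TS^{-1}\bv_\rho$. By unitary invariance it is constant, so it equals its mean $\Tr(S^{-1}S)=d^2$. Thus, for any IC POVM,
\begin{equation}
    \VOT=d^2\,\E[\Vex(\rho)].
    \label{eq:haar}
\end{equation}

\parTitle{Balanced 2-designs}
For Haar states, $S$ acts as $X\mapsto[X+\Tr(X)I]/[d(d+1)]$~\cite{scott}. Let $\mu_a=d\,\Pi_a/\nout$, where the rank-one projectors $\Pi_a$, taken with equal weights, have the same first two moments as a Haar state. Then $MM^T=d^2S/\nout$, which gives
\begin{equation*}
    w_a=(d+1)\langle\Ob_0,\Pi_a\rangle+\Tr(\Ob)/d,
\end{equation*}
with $\Ob_0$ the traceless part of $\Ob$. The constant does not affect the variance, and the outcome is uniformly distributed once we average over $\rho$. It follows that $\E[\Vex(\rho)]=[(d+1)^2-1]\,\E[\langle\Ob_0,\rho\rangle^2]$, and so
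\begin{equation}
    \VOT=\frac{d^2(d+2)}{d+1}\Tr(\Ob_0^2).
\end{equation}
For a rank-one projector this equals $d(d-1)(d+2)/(d+1)$, in agreement with Eq.~(15) of Ref.~\cite{source}.

\section{Conclusions}
\label{sec:conclusions}

We have proved the error law of OT from one identity, one deterministic inequality and the moments of a sum over shots. The argument applies to every IC measurement, target and test ensemble, to fixed and random training sets, and to every number of shots per state.

Our result concerns OT at fixed dimension and fixed measurement. We have not revisited the prior-informed variants or the computational costs studied in Ref.~\cite{source}. Nor have we tracked how $K$ grows with $d$ and $\nout$. A sharp estimate of this growth would tell how many shots a large device needs before the law sets in.

\section*{Data availability}
This work uses no numerical or experimental data.

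\clearpage
\onecolumngrid
\appendix

\begin{center}
    {\Large\bfseries Supplemental Material}
\end{center}

\section{Proof of the error law}
\label{app:proof}

This appendix proves Theorem~\ref{thm:main} from the definitions of Sec.~\ref{sec:qlr}. The letter $K$ denotes constants that depend only on $M$, $\Ob$, $\lambda$ and $\theta$, and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(1) Factor.}
Let $Z\equiv\hC-\hS M$. Whenever $\hS$ is invertible, $\hM=M+\hS^{-1}Z$. On $G$ the matrix $\hM$ has full row rank, so $\hM\hw=\bv_\Ob$, and therefore $M\hw-\bv_\Ob=-\hS^{-1}Z\hw$. Set $(A,\bu)=(\hS^{-1},\hw)$ on $G$ and $(A,\bu)=(0,0)$ outside $G$. Then
\begin{equation}
    L\,\one_G=\te{AZ\bu}^2 .
    \label{eq:factor}
\end{equation}
The two conditions defining $G$ bound the outer factors: $\norm A\leq d/(\theta\lambda)$ and, since $\norm{\hw}^2=\bv_\Ob^T(\hM\hM^T)^{-1}\bv_\Ob$ on $G$, also $\norm{\bu}^2\leq\norm{\bw}^2/\theta$.

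\medskip\noindent
\emph{(2) Freeze.}
Let $\eta\equiv(\norm{\hS-S}^2+\norm Z^2)^{1/2}$. If $\eta\leq(1-\theta)\lambda$, then $\hS\succeq\theta S$, so both $\hS^{-1}-S^{-1}=\hS^{-1}(S-\hS)S^{-1}$ and $\hM-M=\hS^{-1}Z$ have norm at most $K\eta$. For $\hM$ near $M$, the second condition of $G$ holds, and $\hw=\hM^T(\hM\hM^T)^{-1}\bv_\Ob$ is a smooth function of $\hM$ with value $\bw$ at $M$. Hence there is $r>0$, depending only on $M$, $\lambda$ and $\theta$, such that for $\eta\leq r$ the event $G$ occurs and
\begin{equation*}
    \norm{A-S^{-1}}+\norm{\bu-\bw}\leq K\eta .
\end{equation*}
The left side is bounded, so after enlarging $K$ this holds for $\eta>r$ too. The vectors $AZ\bu$ and $S^{-1}Z\bw$ thus have norm at most $K\norm Z$ and differ by at most $K\eta\norm Z$. By Eqs.~\eqref{eq:seminorm} and \eqref{eq:factor}, every dataset satisfies
\begin{equation}
    \Big|\,L\,\one_G-\te{S^{-1}Z\bw}^2\,\Big|\leq K\eta\,\norm Z^2 .
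    \label{eq:freeze}
\end{equation}

\medskip\noindent
\emph{(3) Average.}
Number the shots $j=1,\dots,R$, with $R=N\ntr$. Let $\bv_j$ be the coordinates of the state measured in shot $j$, let $\bp_j=M^T\bv_j$, and let $b_j$ be the outcome. Each training state occurs $N$ times, so Eq.~\eqref{eq:accumulators} gives
\begin{equation}
    Z=\frac1R\sum_{j=1}^RX_j,\qquad X_j\equiv\bv_j(\be_{b_j}-\bp_j)^T .
    \label{eq:Z}
\end{equation}
Given the states, the $X_j$ are independent and centered, and $\norm{\be_{b_j}-\bp_j}^2$ is at most $2$, with mean $1-\norm{\bp_j}^2\leq1$. When we expand a moment of $Z$, any term in which some index occurs only once has mean zero. Second moments therefore keep only their $R$ diagonal terms. Since $X_j\bw=(w_{b_j}-\bw^T\bp_j)\bv_j$, and the scalar factor has the variance in Eq.~\eqref{eq:Vex}, we get
\begin{equation*}
    \E\te{S^{-1}Z\bw}^2
    =\frac{N}{R^2}\sum_{i=1}^{\ntr}\E\Big[\Vex(\rho_i)\,\te{S^{-1}\bv_{\rho_i}}^2\Big]
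    =\frac{\VOT}{R},
    \qquad
    \E\norm Z^2\leq\frac1R .
\end{equation*}
In particular $\E[\eta^2]\leq\varepsilon^2$. In $\norm Z^4=R^{-4}\sum_{j,k,l,m}\Tr(X_j^TX_k)\Tr(X_l^TX_m)$, the surviving terms have their indices equal in pairs. There are at most $3R^2$ of them, each at most $4$, so $\E\norm Z^4\leq12/R^2$. Averaging Eq.~\eqref{eq:freeze} and using the Cauchy--Schwarz inequality gives
\begin{equation*}
    \left|\E[L\,\one_G]-\frac{\VOT}R\right|\leq K\sqrt{\E[\eta^2]\;\E\norm Z^4}\leq\frac{K\varepsilon}{R}.
\end{equation*}
Finally, $1-\Prob(G)\leq\Prob(\eta>r)\leq\varepsilon^2/r^2$ by Markov's inequality.
\end{proof}

The proof is unchanged if $G$ is replaced by a smaller event that still occurs whenever $\eta$ is below a fixed threshold. It therefore also covers the description of the regime in the main text of Ref.~\cite{source}, where the estimation error is required to be small: we may add to $G$ the condition $\norm{\hM-M}\leq\delta$ for any fixed $\delta>0$, and $K$ then depends on $\delta$ as well.

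\section{Other forms of the law}
\label{app:forms}

Appendix~A\,2 of Ref.~\cite{source} writes the law with a coefficient that depends on $\ntr$, and imposes only invertibility on the state frame. Here we deduce this form from Theorem~\ref{thm:main}. Let the training states be independent samples from a spanning ensemble, and let $G_0\supseteq G$ be the event that $\hS$ is invertible and $\hM\hM^T\succeq\theta MM^T$. Define
\begin{equation*}
    \hV\equiv\ntr\sum_i\Vex(\rho_i)\,\E_\sigma\big[\langle\widetilde\rho_i,\sigma\rangle^2\big],
    \qquad
    \tau\equiv\Tr(\hS^{-1})=\ntr\sum_i\Tr(\widetilde\rho_i^{\,2}),
\end{equation*}
with $\hV=\tau=0$ when $\hS$ is singular. Then $\E[\hV]$ is the coefficient (A13) of Ref.~\cite{source}. The estimate $\widetilde\rho_i=O(1/\ntr)$, used there to keep this coefficient finite, says that $\tau=O(1)$. The integrability conditions below are weaker than a uniform bound on $\tau$.

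\begin{proposition}[The law for an invertible state frame]
\label{prop:forms}
In this setting the following hold.
\begin{enumerate}
    \item[(a)] If $\ntr$ is fixed and $\E[\tau]<\infty$, then $N\ntr\,\E[L\one_{G_0}]\to\E[\hV]$ as $N\to\infty$.
    \item[(b)] If $\ntr\to\infty$ and $\log N=o(\ntr)$, in particular if $N$ is fixed, then $N\ntr\,\E[L\one_{G_0}]\to\VOT$.
    \item[(c)] If the variables $\tau$ are uniformly integrable for large $\ntr$, then (b) holds with no restriction on $N$, and $\E[\hV]\to\VOT$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\bm\rho$ for the training set and $R=N\ntr$. On $G_0$ we still have $\norm{\hw}\leq K$ and $M\hw-\bv_\Ob=-\hS^{-1}Z\hw$. Hence $L\leq K$ and $L\leq K\norm{\hS^{-1}Z}^2$ on $G_0$. For a spanning set, Eq.~\eqref{eq:Z} gives $\E[\norm{\hS^{-1}Z}^2\mid\bm\rho]\leq R^{-2}\sum_j\norm{\hS^{-1}\bv_j}^2=\tau/R$, so that
\begin{equation}
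    R\,\E[L\one_{G_0}\mid\bm\rho]\leq K\min(R,\tau).
    \label{eq:domination}
\end{equation}
For each training set, the left side tends to $\hV$ as $N\to\infty$, by Eq.~\eqref{eq:fixed}. Dominated convergence proves (a).

Next, $G_0\setminus G$ lies in the event $B$ that $\hS\succeq\theta S$ fails. On $B$, some entry of $\hS-S$ exceeds $s=(1-\theta)\lambda/d^2$ in modulus. Hoeffding's inequality~\cite{hoeffding} states that an average of $n$ independent variables in $[-1,1]$ deviates from its mean by at least $s$ with probability at most $2e^{-ns^2/2}$. Thus $\Prob(B)\leq2d^4e^{-\ntr s^2/2}$. Since $B$ depends only on the states, Eq.~\eqref{eq:domination} gives
\begin{equation*}
    0\leq R\,\E[L\one_{G_0}]-R\,\E[L\one_G]\leq K\min\big\{R\,\Prob(B),\ \E[\tau\one_B]\big\}.
\end{equation*}
The right side tends to zero under the hypothesis of either (b) or (c), and Eq.~\eqref{eq:iid} gives the limit. Finally, $\hV\to\VOT$ almost surely, by the law of large numbers for $\hS$ and for $\ntr^{-1}\sum_i\Vex(\rho_i)\bv_{\rho_i}\bv_{\rho_i}^T$. Since $0\leq\hV\leq\norm{\bw}^2\tau$, uniform integrability gives $\E[\hV]\to\VOT$.
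\end{proof}

\section{Divergence of the unrestricted mean}
\label{app:divergence}

Instrumental-variable estimators are known to lack moments in Gaussian models~\cite{mariano,davidson}. Here we show that the same can happen to OT, although its data are bounded. Equation~\eqref{eq:law} would therefore be false as a statement about the mean over all datasets. This appendix is not needed for the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Infinite mean error for a qubit]
\label{prop:divergence}
Let $d=2$, and let the training and test states be independent Haar-random pure states. For any IC POVM and any $\Ob$ that is not a multiple of the identity, $\E[L]=\infty$ for all $N\geq1$ and $\ntr\geq5$.
\end{proposition}

\begin{proof}
Relabel the outcomes so that $\mu_1,\dots,\mu_4$ are linearly independent, and write $\Ob=\sum_{a\leq4}o_a\mu_a$. Consider the record in which every shot on $\rho_i$ gives the outcome $a_i=\min(i,4)$. Given the states, its probability is $q=\prod_i\langle\mu_{a_i},\rho_i\rangle^N$. Each factor vanishes at no more than one point of the Bloch sphere.

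Let $\bm r_i$ be the Bloch vector of $\rho_i$. For almost every $(\rho_1,\rho_2,\rho_3)$, the first three factors of $q$ are positive, and $\bm r_1,\bm r_2,\bm r_3$ determine a plane $\bm k\cdot\bm r=c$, with $\norm{\bm k}=1$ and $|c|<1$, whose normal is not parallel to the Bloch vector of $\Ob$. Fix such a triple. The height $t_i=\bm k\cdot\bm r_i-c$ is the value at $\rho_i$ of a linear functional whose kernel is the three-dimensional span of $\rho_1,\rho_2,\rho_3$. Put $t=\sum_{i\geq4}t_i$.

For our record, the columns of $\ntr\hC$ represent $\rho_1$, $\rho_2$, $\rho_3$ and $\sum_{i\geq4}\rho_i$, followed by zeros. If $t\neq0$, these four operators are linearly independent, so $\hS$ is invertible and $\hM$ has full row rank. Then $\hw$ vanishes beyond its fourth entry and solves $\hC\hw=\hS\bv_\Ob$, that is, $\sum_i[\widehat w_{a_i}-y(\rho_i)]\rho_i=0$. Applying the height functional gives
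\begin{equation}
    \widehat w_4=\frac1t\sum_{i\geq4}t_i\,y(\rho_i).
    \label{eq:ratio}
\end{equation}
For Haar test states $\te{\cdot}$ is a norm, so $L\geq\kappa(\widehat w_4-o_4)^2$ for some $\kappa>0$ that depends only on the POVM.

Parametrize each $\rho_i$ with $i\geq4$ by its height $t_i\in(-1-c,1-c)$ and its azimuth around $\bm k$. The Haar measure is uniform in these coordinates. Take $t_4=-t_5\neq0$ small and the other heights zero, so that $t=0$. Since $y(\rho_4)$ is a nonconstant sinusoidal function of its azimuth, we can choose the azimuths so that $q>0$ and the sum in Eq.~\eqref{eq:ratio} is nonzero. In a neighborhood of this point, $qL\geq\kappa'/t^2$ for some $\kappa'>0$ whenever $t\neq0$, and $1/t^2$ is not integrable there. This holds for almost every triple, so $\E[L]=\infty$ by Tonelli's theorem.
\end{proof}

The records used in this proof are exponentially rare for large $\ntr$. Their existence is consistent with the simulations of Ref.~\cite{source}, which report medians or averages over finitely many runs.

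\end{document}
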